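# Easy Tasks and SGD Noise Provably Raise the Sample Exponent of Learning Without a Router

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawata et al. (2025) compare a mixture of experts (MoE) with a vanilla two-layer network on clustered regression. Each cluster has a local task, and a global task is shared with signs that cancel. Their negative theorem asserts that no vanilla network of polynomial width finds the global feature. We ask what finding it actually costs. If the tasks have information exponent $k$ and the cancellation has order $r$, the global task acquires exponent $K=k+r$, which suggests $d^{K-1}$ samples. We prove that the sample complexity of their first-layer SGD is instead
$$d^{\,K-1+\frac{r}{k-2}+o(1)}.$$
The lower bound holds at every polynomial width and for every deterministic step-size schedule below $d^{-1-\varepsilon}$. The excess arises because SGD noise pushes all neurons onto the local tasks, and it disappears when those tasks are deleted. We also determine the critical step size and width. In particular, the original theorem is false as stated: in its smallest example, width $d^{1/8+\varepsilon}$ suffices.

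## 1 Introduction

One proposed benefit of routing is that it separates data whose gradients conflict. Kawata et al. (2025) made this precise with a Gaussian mixture in which a shared feature $w_g^*$ enters different clusters with opposite signs. They state that an MoE learns the problem from $\tilde O(d^{k-1})$ samples, whereas every neuron of a vanilla network is captured by a local task.

However, the cancellation is not exact. A neuron that correlates slightly with the cluster means weights the clusters unequally, and so acts as its own weak router. It can then learn $w_g^*$, provided that no local task captures it first. This raises a question: *how many neurons and samples does it take for one neuron to escape capture?*

The two resources play different roles. Width supplies neurons that start unusually far from every local task. Only a small step size keeps them there, and this fixes the number of samples.

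**Contributions.**

- We determine the sample exponent $K-1+r/(k-2)$ for weak recovery of $w_g^*$. Without the local tasks, exponent $K-1$ suffices. Thus adding easier, orthogonal tasks makes a feature polynomially harder for this algorithm, whatever the polynomial width.
- We find the critical step size. Above it, recovery fails at every polynomial width and training time.
- We find the critical width for constant-step SGD and for gradient flow. This corrects Theorem 4.3 of Kawata et al. and identifies the widths at which failure does occur.

**Notation.** Asymptotics are in $d$, and tildes hide polylogarithmic factors. $\mathrm{He}_i$ is the $i$th probabilists' Hermite polynomial, and $|\cdot|$ is the Euclidean norm. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-d^{\Omega(1)})$.

## 2 Related Works

**Theory of Mixture of Experts.** Chen et al. (2022) analyzed MoE training for clustered classification, and Liao and Kyrillidis (2025) analyzed soft routing. The closest work is Kawata et al. (2025). The model, the algorithm, and the observation that cancellation raises the information exponent and lets local tasks win are theirs. Abedsoltan et al. (2026) show that neurons of ordinary networks can specialize to clusters and their local features. Our question concerns a shared feature that competes with such local features.

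**Gradient-based Feature Learning.** Ben Arous et al. (2021) established the $\tilde\Theta(d^{k-1})$ law for online spherical SGD. Barzilai and Shamir (2026) proved lower bounds of this order for standard SGD. Races between features of equal exponent were studied by Ben Arous et al. (2024), Şimşek et al. (2025) and Oko et al. (2024). The last of these uses width to obtain favorable initializations and explicitly sets unequal exponents aside. Ren et al. (2025) show that the squared loss removes tasks once they are learned. That noise prevents convergence to unstable points is classical (Pemantle, 1990). We quantify this effect at a degenerate saddle and obtain a sharp bound above the one given by the information exponent.

## 3 Problem Setting and Preliminaries

### 3.1 Data Generation

**Assumption 3.1 (Teacher Models).** Fix $k\ge3$, $C\ge2$, $\zeta>0$, nonzero $\beta_1,\dots,\beta_C$, and a nonzero vector $(s_c)$ with $\sum_cs_c=0$. If $k$ is even, both signs occur among the $\beta_c$. A sample is generated by
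$$c\sim\mathrm{Unif}[C],\qquad x\sim\mathcal N(\rho v_c,I_d),\qquad y=\beta_c\mathrm{He}_k(w_c^{*\top}x)+s_c\mathrm{He}_k(w_g^{*\top}x)+\nu,$$
where $\nu\sim\mathcal N(0,\zeta^2)$ is independent and $1\le\rho\le\mathrm{polylog}\,d$. The $v_c$ are distinct unit vectors with a fixed Gram matrix. The vectors $w_1^*,\dots,w_C^*,w_g^*$ are orthonormal and orthogonal to every $v_c$.

**Definition 3.2 (Cancellation Order).** Let $r=\min\{i:\sum_cs_cv_c^{\otimes i}\ne0\}$ and $K=k+r$.

A Vandermonde argument gives $1\le r\le C-1$. Example 4.1 of Kawata et al. has $r=1$. A regular $2r$-gon with alternating signs has order $r$.

### 3.2 Structure of the Network

The student is $J^{-1}\sum_{j\le J}a_j\sigma(w_j^\top x+b_j)$. Put $\alpha_i(b)=\mathbb E[\sigma(z+b)\mathrm{He}_i(z)]$ for $z\sim\mathcal N(0,1)$, so that $\alpha_i'=\alpha_{i+1}$.

**Assumption 3.3 (Student Activation Functions).** The activation $\sigma$ is ReLU or a polynomial. The biases lie in a fixed compact set on which $\alpha_k\alpha_K\ne0$.

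For ReLU, $\alpha_i(b)$ is $\pm\mathrm{He}_{i-2}(b)$ times the Gaussian density, so only finitely many points must be avoided.

### 3.3 Training Algorithm

Initialize $w_j^0\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $a_j\sim\mathrm{Unif}\{\pm1\}$ independently. The first layer is trained by spherical SGD on the correlation loss, with one fresh sample per step:
$$w_j^{t+1}=\frac{w_j^t+\eta_tg_j^t}{|w_j^t+\eta_tg_j^t|},\qquad g_j^t=a_jy^t\sigma'(w_j^{t\top}x^t+b_j)\,(I-w_j^tw_j^{t\top})x^t .$$
This is Phase I of Kawata et al. with one expert, after absorbing $1/J$ into $\eta_t$. The schedule $(\eta_t)$ is positive and deterministic. The width $J$ and the number of steps $n$ are at most $\mathrm{poly}(d)$. *Gradient flow* means $\dot w_j=\mathbb E[g_j]$.

## 4 Main Results

For even $k$, let $C_*$ be the smaller of the numbers of positive and negative $\beta_c$. For odd $k$, let $C_*=0$. Define
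$$T_*=d^{(K-2)/2},\qquad \kappa_*=T_*^{-1/(k-2)},\qquad \eta_*=\kappa_*^{\,k},$$
$$n_*=T_*/\eta_*=d^{\,K-1+\frac r{k-2}},\qquad J_*=(\kappa_*\sqrt d)^{-C_*}=d^{\frac{rC_*}{2(k-2)}}.$$
Throughout, $\varepsilon>0$ is any fixed number and Assumptions 3.1 and 3.3 hold.

### 4.1 Limitations of the Vanilla Neural Network

#### 4.1.1 Main Theorem

**Theorem 4.1.** Suppose $\eta_t\le d^{-1-\varepsilon}$ for all $t$. Then
$$\max_{j\le J}\max_{t\le n}|w_j^{t\top}w_g^*|\le d^{-1/2+\varepsilon}$$
holds in each of the following cases:

- **(a)** w.o.p., if $n\le d^{-\varepsilon}n_*$;
- **(b)** w.o.p., if $\eta_t\ge d^{\varepsilon}\eta_*$ for all $t$;
- **(c)** with probability $1-o(1)$, if the step size is constant and $J\le d^{-\varepsilon}J_*$.

Part (c) also holds for gradient flow, over all times.

#### 4.1.2 Proof Sketch

The global feature needs time $T_*$ to leave the equator. A learnable local overlap follows $\dot\kappa\asymp\kappa^{k-1}$, so it captures the neuron sooner unless it stays below $\kappa_*$. A fraction $1/J_*$ of the neurons start this low.

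Over time $T_*$, SGD noise moves $\kappa$ by $\sqrt{\eta T_*}$, which exceeds $\kappa_*$ exactly when $\eta>\eta_*$. In that case the neuron faces polynomially many successive chances of capture, and no polynomial width can compensate. Appendix B proves this for variable schedules. Lemma A.4 shows that capture is permanent.

### 4.2 Learning Dynamics Above the Thresholds

#### 4.2.1 Main Theorem

**Theorem 4.2.** Let $\eta_t=\eta\le d^{-\varepsilon}\eta_*$, $n\eta\ge d^\varepsilon T_*$ and $J\ge d^\varepsilon J_*$. Then w.o.p. some neuron satisfies
$$|w_j^{n\top}w_g^*|=\tilde\Omega(1),\qquad\max_c|w_j^{n\top}v_c|=\tilde\Omega(1),\qquad\max_c|w_j^{n\top}w_c^*|=\tilde O(d^{-1/2}).$$
For the same widths, this holds for gradient flow at all times after $d^\varepsilon T_*$.

Hence $d^{2\varepsilon}n_*$ samples suffice, matching Theorem 4.1(a). The next result shows that the local tasks cause the excess over $d^{K-1}$.

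**Proposition 4.3.** Suppose instead that all $\beta_c=0$. Then the conclusion of Theorem 4.2 holds whenever $\eta\le d^{-K/2-\varepsilon}$, $n\eta\ge d^\varepsilon T_*$ and $J\ge d^\varepsilon$. In particular, $d^{K-1+2\varepsilon}$ samples suffice.

**Remark 4.4.** Theorem 4.3 of Kawata et al. asserts that gradient flow keeps all overlaps with $w_g^*$ at $\tilde O(d^{-1/2})$ for $J=\mathrm{poly}(d)$. Theorem 4.2 contradicts this. Their smallest example has $k=6$ and $C=2$, where $J_*=d^{1/8}$, $\eta_*=d^{-15/4}$ and $n_*=d^{25/4}$.

Their proof takes the learnable local overlaps of every neuron to start at order $d^{-1/2}$, which fails for some neurons at polynomial width. Our counterexample does not use the sign changes that they assume away: $\alpha_k(b_j+\rho v_c^\top w_j)$ keeps its sign up to weak recovery.

For SGD, their message survives. By Theorem 4.1(b), the vanilla network fails at their step size $\tilde\Theta(d^{-k/2})$. With the best schedule it needs $d^{k+1/(k-2)+o(1)}$ samples when $r=1$, against the $\tilde O(d^{k-1})$ that they state for the MoE.

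#### 4.2.2 Proof Sketch

Some neuron starts with all learnable local overlaps below $\kappa_*/\log d$, and the noise is too weak to change this. Its overlaps with $w_g^*$ and the cluster means then grow together, along the gradient of a homogeneous polynomial of degree $K$. Once they reach $\tilde\Omega(1)$, the neuron is permanently captured by the global task. See Appendix C.

## 5 Conclusion

A vanilla network can find the cancelled feature, and we have determined the polynomial price. The sample exponent depends on the exponents of both the hidden task and its competitors.

**Implications and Future Directions.** In this model, population gradient flow and SGD at the customary step size learn different sets of features. Our results concern weak recovery under the correlation loss, with orthogonal features, pure Hermite links and frozen biases. They do not bound other algorithms or the risk after fitting the second layer. The squared loss, trained biases, and the width lower bound for variable schedules remain open.

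## A Preliminaries

Given the data, the neurons evolve separately, so we fix one and drop $j$. All estimates are uniform in its sign and bias. We may assume $\varepsilon<1/k$, so that $\eta_t\le d^{-1-\varepsilon}$ in every statement. Set
$$\varepsilon'=\frac{\varepsilon}{2C},\qquad\delta=\frac{\varepsilon'}{8K},\qquad D=d^{\delta/4},\qquad\ell=\frac1{\rho\log d}.$$
The letter $L$ denotes a polylogarithmic factor and $c_0$ a positive constant. Both may change between lines. A *stretch* $I=[s,t)$ of steps has *duration* $\tau_I=\sum_{i\in I}\eta_i$ and *variance* $V_I=\sum_{i\in I}\eta_i^2$.

### A.1 The Population Landscape

Let $P$ be the orthogonal projection onto the span $E$ of all features and means, and let $P_\perp=I-P$. Write $\bar m=Pw=(\bar\kappa,\bar\xi,\bar u)$, where $\bar\kappa_c=w^\top w_c^*$, $\bar\xi=w^\top w_g^*$ and $\bar u\in\mathrm{span}(v_c)$. Put $A(z)=a\,\alpha_k(b+z)/C$. Hermite orthogonality gives
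$$\mathbb E[ya\sigma(w^\top x+b)]=F(\bar m):=\sum_c\beta_cA(\rho v_c^\top\bar u)\bar\kappa_c^k+G(\bar u)\bar\xi^k,\qquad G(u)=\sum_cs_cA(\rho v_c^\top u).$$
Thus $\mathbb E[g]=\nabla F-\lambda w$, where $\lambda=\bar m^\top\nabla F$. Derivatives of $F$ of each fixed order are bounded by $L$ on the unit ball.

As is common in analyses of power iteration, we divide by the uninformative component. Put $\omega=|P_\perp w|$ and
$$m=(\kappa,\xi,u)=\bar m/\omega,\qquad p=(\xi,u),\qquad B(m)=\nabla F(\bar m)/\omega .$$
At initialization, $m_0$ has the law of $Pz/|P_\perp z|$ for a standard Gaussian $z$. So the density of $\sqrt d\,m_0$ is bounded above, and bounded below on compact sets, uniformly in $d$.

For $|m|\le2\ell$, Taylor expansion and Definition 3.2 give
$$B_{\kappa_c}=(1+o(1))\,k\beta_cA(0)\,\kappa_c^{k-1},\tag{1}$$
$$|B_\xi|\lesssim(\rho|u|)^r|\xi|^{k-1},\qquad|B_u|\lesssim\rho|\kappa|^k+\rho(\rho|u|)^{r-1}|\xi|^k,\tag{2}$$
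$$B_p=\rho^r\big(\nabla H(p)+o(|p|^{K-1})\big)+O(\rho|\kappa|^k),\qquad H(p)=\frac{A^{(r)}(0)}{r!}\,\xi^k\sum_cs_c(v_c^\top u)^r.\tag{3}$$
Here $A^{(r)}(0)\ne0$ by Assumption 3.3. The sum in $H$ is a nonzero polynomial that vanishes at $0$. It is harmonic, because $|v_c|=1$ and the lower moments vanish. Hence it takes both signs, and $H$ is positive somewhere.

Call $e=\pm w_c^*$ *repelling* if $(\pm1)^k\beta_cA(0)>0$, and *attracting* otherwise. By (1), $e^\top B$ equals $\Theta(1)(e^\top m)^{k-1}$ in the first case and $-\Theta(1)(e^\top m)^{k-1}$ in the second. Assumption 3.1 guarantees a repelling direction. Define
$$X=\max_{e\text{ repelling}}e^\top m,\qquad S=\sum_{e\text{ attracting}}(e^\top m)_+^2 .$$
Then $|\kappa|\lesssim X_++\sqrt S$. For even $k$, $X$ is the maximum of $|\kappa_c|$ over at least $C_*$ indices, and over exactly $C_*$ indices for at least one sign $a$.

### A.2 Concentration and Growth Inequalities

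Call a martingale difference sequence *tame* if its $L^q$ norms are at most $Lq^{O(1)}$ for all $q\ge2$.

**Lemma A.1.** If $(\chi_i)$ is tame, then w.o.p., for every stretch $I$ and every $\theta>0$,
$$\Big|\sum_{i\in I}\eta_i\chi_i\Big|\le D\sqrt{V_I}\le\theta+D^2V_I/\theta .$$

*Proof.* By Burkholder's inequality, the $L^q$ norm of the sum is at most $Lq^{O(1)}\sqrt{V_I}$. Apply Markov's inequality with $q$ a small power of $d$, and take a union bound over the at most $n^2$ stretches. ∎

The next lemma is a form of the Bihari–LaSalle inequality.

**Lemma A.2.** Fix $q\ge3$. Let $(y_i)$ be nondecreasing in $[-1,1]$ along $I=[s,t)$, with $y_{i+1}-y_i\ge c_0\eta_i|y_i|^{q-1}$ whenever $|y_i|\ge\theta$. Then the steps with $|y_i|\ge\theta$ have total duration $O(\theta^{2-q})$. In particular, if $\tau_I\theta^{q-2}\to\infty$, then $y_s<\theta$ and $y_t>-\theta$.

*Proof.* The steps at which $y_i$ has a given sign and $|y_i|\in[2^l\theta,2^{l+1}\theta)$ are consecutive. All but the last have total duration $O((2^l\theta)^{2-q})$. The last has duration at most $1\le(2^l\theta)^{2-q}$. Sum over $l\ge0$. For the final claim, some $|y_i|$ is below $\theta$, and $y$ is monotone. ∎

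### A.3 Gradient Update Decomposition

Let $t_1$ be the first time that $|m_t|\ge\ell$. Write $\mathbb E_t$ for expectation given the past before step $t$.

**Lemma A.3.** For $t<t_1$,
$$m_{t+1}=(1-\mu_t)m_t+\eta_tB(m_t)+\eta_t\Xi_t+R_t,\tag{4}$$
where:

1. $\mu_t$ is determined by $w^t$, and $\mu_t\asymp d\eta_t^2$.
2. $\Xi_t\mathbf 1\{t<t_1\}$ is tame. Each $\kappa$-component of $\Xi_t$ has conditional variance $\Omega(1)$ and conditional fourth moment $O(1)$.
3. W.o.p., $|R_t|\le D\eta_t^2$ and $|m_{t+1}-m_t|\le D\eta_t$ for all such $t$.

*Proof.* Normalization does not affect $m$, so
$$m_{t+1}=\frac{m_t+\eta_tPg/\omega}{\sqrt{1+U}},\qquad U=\frac{2\eta_tw_\perp^\top g}{\omega}+\frac{\eta_t^2|P_\perp g|^2}{\omega^2},\qquad w_\perp=\frac{P_\perp w}\omega .$$
Gaussian moment bounds show that $|Pg|$, $|w_\perp^\top g|$ and $|g|/\sqrt d$ have conditional $L^q$ norms at most $Lq^{O(1)}$. So w.o.p. they are always at most $D^{1/10}$, and $|U|\lesssim D^{1/5}\eta_t$. Expand to first order in $U$, and let $R_t$ collect the terms of size $O(U^2+\eta_t|Pg||U|)$. This gives item 3.

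Put $\phi=ay\sigma'(w^\top x+b)$. The coefficient of $\eta_t$ in the expansion is
$$\omega^{-1}(Pg-m\,w_\perp^\top g)=\omega^{-1}\phi\,(Px-m\,w_\perp^\top x),\tag{5}$$
whose mean is $\omega^{-1}(\nabla F-\lambda\bar m+\lambda\omega m)=B(m)$. Set $\mu_t=\eta_t^2\,\mathbb E_t|P_\perp g|^2/(2\omega^2)$. Let $\Xi_t$ be the centered version of (5), minus $\eta_tm(|P_\perp g|^2-\mathbb E_t|P_\perp g|^2)/(2\omega^2)$. This is tame, and its second part has $L^4$ norm $O(Ld\eta_t)=o(1)$.

Since $\rho|u|\le1$ and $\zeta>0$, we have $\mathbb E_t\phi^2\asymp1$. The component of $x$ orthogonal to $E$ and $w$ is independent of $\phi$, which gives item 1.

Finally, $w_c^*-\kappa_cw_\perp$ has norm $\Theta(1)$ and is orthogonal to $w$ and to the means. Its inner product with $x$ is therefore a centered Gaussian independent of $w^\top x$. So the label noise alone gives the $\kappa_c$-component of (5) variance $\Omega(1)$. Hölder's inequality bounds its fourth moment. ∎

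Let $e_t$ attain the maximum defining $X_t$. Since $X_t\ge0$ for even $k$, (1) and (4) give, for both parities,
$$X_{t+1}\ge(1-\mu_t)X_t+c_0\eta_t|X_t|^{k-1}+e_t^\top(\eta_t\Xi_t+R_t)\qquad(t<t_1).\tag{6}$$

**Gradient flow.** Here $\dot m=B(m)$ and $\dot{\bar m}=\nabla F-\lambda\bar m$ exactly. The proofs of Theorems 4.1(c) and 4.2 apply with integrals in place of sums and with $\mu$, $\Xi$, $R$ and $V$ equal to zero. The bound on $n$ enters only through union bounds, so no time limit is needed.

### A.4 Permanence of Capture

We use the following case of Yomdin's (1983) quantitative Sard theorem. *Let $\varphi$ be a function on the unit ball of $\mathbb R^N$ whose derivatives up to order $2N$ are continuous and bounded by $M\ge1$. For $0<\theta\le1$, the set $\{\varphi(x):|\nabla\varphi(x)|\le\theta\}$ is covered by $O_N(\sqrt{M/\theta})$ intervals of length $\theta$.*

**Lemma A.4.** Fix $f\ge1/L$ and $h\in[d^{-1/2},d^{-1/4}]$. W.o.p., whenever $F(\bar m_s)\ge f$, the following hold for all $t\in[s,n]$:

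1. $F(\bar m_t)\ge f/2$.
2. If $z$ is one of $\bar\kappa_1,\dots,\bar\kappa_C,\bar\xi$ and $|z_s|\le h$, then $|z_t|\le Lh$.

*Proof.* The moment bounds on $|Pg|$ and $|g|$ hold on the whole sphere. Hence, w.o.p.,
$$\bar m_{t+1}-\bar m_t=\eta_t(\nabla F-\lambda\bar m_t)+\eta_t\bar\Xi_t-\vartheta_t\bar m_t+O(D\eta_t^2),$$
where $\bar\Xi_t$ is tame and $0\le\vartheta_t\le Dd\eta_t^2$. Each increment is $O(D\eta_t)$.

*Item 1.* View $F$ as a function on the unit sphere of $E\oplus\mathbb R$, which has fixed dimension. Its squared spherical gradient is $\Gamma=|\nabla F|^2-\lambda^2$. By Yomdin's theorem in finitely many charts, the values of $F$ on $\{\Gamma\le\theta^2\}$ are covered by $L\theta^{-1/2}$ intervals of length $\theta$. So, for a small enough inverse-polylogarithmic $\theta$, some band $[f_1,f_1+\theta]\subset[f/2,f]$ avoids these values.

If $F$ fell below $f_1$, it would lose at least $\theta/2$ over a stretch $I$ spent in this band. Taylor expansion and Lemma A.1 would give
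$$-\theta/2\ge\theta^2\tau_I-\theta/4-LD^2dV_I .$$
This is impossible, since $dV_I\le d^{-\varepsilon}\tau_I$.

*Item 2.* Let $\Lambda=(|\bar\kappa|^2+\bar\xi^2)^{1/2}$ and $Q=z/\Lambda$. Since $f/2\le F\le L\Lambda^k$, we have $1/L\le\Lambda\le1$. The function $Q$ is homogeneous of degree zero, so $\bar m^\top\nabla Q=0$. The function $F$ is homogeneous of degree $k$ in $(\bar\kappa,\bar\xi)$, so
$$\nabla Q^\top\nabla F=Q\Big(\frac{\partial_zF}{z}-\frac{kF}{\Lambda^2}\Big).$$
As $|\partial_zF/z|\le L|Q|$, this is at most $-fQ$ for $0<Q\le d^{-1/5}$.

Choose $\theta=Lh\ge\max(h,|Q_s|)$. If $Q$ reached $4\theta$, it would gain at least $2\theta$ over a stretch $I$ spent in $[\theta,4\theta]$. Taylor expansion and Lemma A.1, applied to $\mathbf 1\{F\ge f/2\}\nabla Q^\top\bar\Xi_t$, would give
$$2\theta\le-f\theta\tau_I+\theta+LD^2V_I/\theta .$$
This is impossible, since $V_I\le d^{-\varepsilon}\theta^2\tau_I$. The same argument applies to $-Q$, and $|z|\le|Q|$. ∎

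## B Proof of the Limitations (Theorem 4.1)

Set $h=d^{-1/2+\delta}$ and $T_1=d^{-K\delta}T_*$. A stretch $I=[s,t)$ with $t\le n$ is a *window* if
$$\tau_I\ge T_1(1+dV_I).$$
This depends only on the schedule. The neuron *survives* the window if $t\le t_1$.

**Outline of the proof.** Lemma B.1 shows that a neuron can align with $w_g^*$ only by surviving a window. Lemma B.2 rules this out when the steps are large. Lemma B.3 bounds its probability when they are small.

### B.1 Recovery Requires Surviving a Window

**Lemma B.1.** W.o.p., either the neuron survives a window, or $|\bar\xi_t|\le Lh$ for all $t\le n$.

*Proof.* Let $z$ range over $\pm\xi$ and the signed coordinates of $u$ in an orthonormal basis. Define
$$\Psi_z=z-\gamma_zX_++S/h,\qquad \gamma_z=\begin{cases}h/\ell,&z=\pm\xi,\\(\log d)^{-1/2},&\text{otherwise.}\end{cases}$$
W.o.p., all $\Psi_z\le h/4$ initially. Let $t_2$ be the first time that some $\Psi_z\ge h$. For $t<t_2$ with $t\le t_1$, we have $X_+\le2\ell$, and therefore
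$$|\xi|\le3h,\qquad S\le3h^2,\qquad|u|\lesssim h+X_+/\sqrt{\log d}.\tag{7}$$

By (1), the field $B$ contributes at most
$$B_z-c_0\gamma_zX_+^{k-1}-c_0S^{k/2}/h\tag{8}$$
to the drift of $\Psi_z$. We claim that (8) is at most $Lh^{K-1}$. We use (2) and (7) in two cases.

- Let $z=\pm\xi$. If $X\le h$, then $|B_z|\le Lh^{K-1}$. If $X>h$, then $|B_z|\lesssim\rho Xh^{k-1}\le\rho hX^{k-1}=o(\gamma_zX^{k-1})$.
- Let $z$ be a signed coordinate of $u$. The same case distinction gives $|B_z|\lesssim\rho X_+^k+\rho S^{k/2}+Lh^{K-1}$. The negative terms of (8) absorb the first two summands, since $\rho\ell=o(\gamma_z)$ and $\rho=o(1/h)$.

The function $z-\gamma_zX_+$ is concave and homogeneous of degree one. The function $S\ge0$ is homogeneous of degree two and has a Lipschitz gradient. Hence (4) yields, for $t<\min(t_1,t_2)$,
$$\Psi_z(m_{t+1})\le(1-\mu_t)\Psi_z(m_t)+Lh^{K-1}\eta_t+\eta_t\chi_t+O(D^2\eta_t^2/h).$$
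Here $\chi_t$ is the inner product of $\Xi_t$ with a predictable vector, which is bounded because $|\nabla S|\lesssim h$. So $\chi_t$, set to zero afterwards, is tame.

Suppose $t_2\le\min(t_1,n)$. Single steps change $\Psi_z$ by $o(h)$. So on some stretch $I=[s,t_2)$, one of the $\Psi_z$ stays above $h/4$ and gains at least $h/2$. Summing and using Lemma A.1 gives
$$h/2\le-c_0\,h\,dV_I+Lh^{K-1}\tau_I+h/4+O(D^2V_I/h).$$
Since $D^2=o(dh^2)$, it follows that $\tau_I\ge h^{2-K}(1+dV_I)/L\ge T_1(1+dV_I)$. Thus $I$ is a window, and the neuron survives it.

Otherwise, (7) holds up to and including time $\min(t_1,n)$. If $t_1>n$, we are done. If $t_1\le n$, then $|m_{t_1}|\ge\ell$ and (7) force $X_{t_1}\gtrsim\ell$. Local overlaps on a repelling side contribute positively to $F$, and all other terms are $O(h^k)$. So $F(\bar m_{t_1})\gtrsim\ell^k$, and Lemma A.4 keeps $|\bar\xi|\le Lh$ afterwards. ∎

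### B.2 Noise Prevents Survival

**Lemma B.2.** Suppose that
$$\sum_{t<n}\eta_t\mathbf 1\{\eta_t<d^{\varepsilon'}\eta_*\}\le d^{-\varepsilon'}T_* .\tag{9}$$
Then w.o.p. the neuron survives no window.

*Proof.* By a union bound, it suffices to treat one window. Let $V$ be its variance.

*Step 1: find many trials.* Put $\tau_0=d^{-2\delta}T_1\ge d^{-3\varepsilon'/16}T_*$ and $M=\lceil\log^3d\rceil$. Cut the window into consecutive blocks of duration in $[\tau_0,2\tau_0]$. Collect these into groups of $2M+1$ consecutive blocks, discarding leftovers. There are at least $d^{2\delta}(1+dV)/L$ groups. By Markov's inequality, at least $d^\delta$ of them have variance at most $Ld^{-1-2\delta}$. Call these groups *trials*.

By (9), steps of size at least $d^{\varepsilon'}\eta_*$ make up at least half the duration of every block. Since $\eta_*T_*=\kappa_*^2$, every block has variance at least $d^{\varepsilon'/2}\kappa_*^2$.

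In a trial, let $V_l$ be the variance of the central $2l+1$ blocks. The ratio $V_M/V_0$ is polynomially bounded, so $V_{l+1}\le(1+1/\log d)V_l$ for some $l<M$. Let $I$ be the union of these $2l+1$ blocks. Let $I_-$ and $I_+$ be the blocks just before and after it. Then
$$V_{I_\pm}\le V_I/\log d,\qquad \tau_0V_I^{(k-2)/2}\ge d^{\varepsilon'/16}.\tag{10}$$
All of these choices are deterministic.

*Step 2: some trial contains a kick.* Within a trial, let $\Pi_t$ be the product of $1-\mu_i$ from the start of $I_-$ through step $t-1$. Then $\Pi_t=1-o(1)$ up to time $t_1$. Put $\chi_i=e_i^\top\Xi_i/\Pi_{i+1}$ for $i<t_1$, and let $\chi_i$ be an independent random sign for $i\ge t_1$. These are martingale differences with conditional variance $\Omega(1)$ and conditional fourth moment $O(1)$.

Condition on the past before the trial, and let $W=\sum_{i\in I}\eta_i\chi_i$. It has mean zero and $\mathbb EW^2\asymp V_I$, and Burkholder's inequality gives $\mathbb EW^4\lesssim V_I^2$. By Hölder's inequality, $\mathbb EW_+=\frac12\mathbb E|W|\gtrsim\sqrt{V_I}$. The Paley–Zygmund inequality then gives $\theta\asymp\sqrt{V_I}$ such that $\mathbb P[W\ge10\theta]=\Omega(1)$.

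By Doob's inequality and (10), the partial sums of $\eta_i\chi_i$ within each of $I_\pm$ stay in $[-\theta/2,\theta/2]$ with probability $1-O(1/\log d)$. Call the intersection of these events a *kick*. Each trial has a kick with conditional probability $\Omega(1)$. So some trial has one, except with probability $\exp(-\Omega(d^\delta))$.

*Step 3: a kick cannot be survived.* Suppose the neuron survives the window, and take a trial with a kick. Put $Y_t=X_t/\Pi_t$. By (6),
$$Y_{t+1}\ge Y_t+c_0\eta_t|Y_t|^{k-1}+\Delta_t,\qquad\Delta_t=\eta_t\chi_t+e_t^\top R_t/\Pi_{t+1}.$$
The remainders contribute $O(DV_I)=o(\theta)$ in total.

On either of $I_\pm$, subtract from $Y$ the partial sums of $\Delta$, taken from the start of that block. The resulting sequence is nondecreasing and lies within $\theta$ of $Y$. It satisfies Lemma A.2 with $q=k$ and threshold $2\theta$.

By (10), it follows that $Y>-3\theta$ at the end of $I_-$ and $Y<2\theta$ at the start of $I_+$. But $Y$ gains at least $9\theta$ over $I$, a contradiction. ∎

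### B.3 Survival with Small Steps

**Lemma B.3.** Let $k$ be even and $\eta_t=\eta<d^{\varepsilon'}\eta_*$. The neuron survives some window with probability $O(d^{\varepsilon/2}/J_*)$.

*Proof.* Let $I$ be the shortest initial stretch of duration at least $T_1$. If any window is survived, then $I$ ends by time $t_1$. Its variance is at most $d^{\varepsilon'}\kappa_*^2=o(1/d)$.

Define $Y$ and $\Delta$ as above, starting from time $0$. By Lemma A.1, w.o.p. the partial sums of $\Delta$ are bounded by $\theta=d^{\varepsilon'}\kappa_*$. Since $T_1\theta^{k-2}\to\infty$, Lemma A.2 gives $X_0<2\theta$. This confines at least $C_*$ initial coordinates to $[-2\theta,2\theta]$, which has probability $O((\theta\sqrt d)^{C_*})=O(d^{\varepsilon/2}/J_*)$. ∎

*Proof of Theorem 4.1.* In case (a), the left side of (9) is at most $nd^{\varepsilon'}\eta_*\le d^{-\varepsilon'}T_*$. In case (b), it is zero. Both cases follow from Lemmas B.1 and B.2 and a union bound over the neurons.

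Case (c) is vacuous for odd $k$. For even $k$, use Lemma B.2 if $\eta\ge d^{\varepsilon'}\eta_*$, and Lemma B.3 otherwise and for gradient flow. Lemma B.1 and a union bound give failure probability $O(d^{-\varepsilon/2})$. ∎

## C Proof of Recovery (Theorem 4.2 and Proposition 4.3)

### C.1 Initialization

Put $\theta=\kappa_*/\log d$, and fix a closed ball $\mathcal O$ on which $H>0$. Call a neuron *good* if
$$\sqrt d\,p_0\in\mathcal O,\qquad\max_c|\kappa_{c,0}|\le d^{-1/2},\qquad X_0\le\theta .$$
For odd $k$, this has constant probability, since all local overlaps may start on their attracting side. For even $k$, it has probability $\Omega((\theta\sqrt d)^{C_*})$. In both cases the probability is at least $1/(LJ_*)$, so w.o.p. a good neuron exists. We fix one, independently of the data.

Consider times $t\le t_0:=\min(t_1,\lceil T_*\sqrt{\log d}/\eta\rceil)$. The variance up to $t_0$ is at most $Ld^{-\varepsilon}\kappa_*^2$. Put
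$$\Pi_t=\prod_{i<t}(1-\mu_i)=1-o(1),\qquad N_t=\sum_{i<t}\frac{\eta\Xi_i+R_i}{\Pi_{i+1}},\qquad\tilde m_t=\frac{m_t}{\Pi_t}-N_t .$$
By Lemmas A.1 and A.3, w.o.p. $|N_t|=o(\theta)$ throughout. By (4),
$$\tilde m_{t+1}=\tilde m_t+\eta B(m_t)/\Pi_{t+1}.$$

### C.2 The Local Overlaps Stay Small

Let $y_t$ be the $\kappa_c$-component of $\tilde m_t$. Whenever $|y_t|\ge\theta$, we have $\kappa_{c,t}=(1+o(1))y_t$.

If $|y_0|>\theta$, then $y_0$ lies on an attracting side. Until $|y_t|\le\theta$, it keeps its sign, and $y_t^2$ decreases by $\Omega(\eta|\kappa_{c,t}|^k)$ per step.

Once $|y_t|\le\theta$, it cannot leave $[-2\theta,2\theta]$. Indeed, $T_*\kappa_*^{k-2}=1$, so its total motion in that interval is $O(T_*\sqrt{\log d}\,\theta^{k-1})=o(\theta)$. Therefore
$$\max_{t\le t_0}|\kappa_t|\lesssim d^{-1/2},\qquad\sum_{t<t_0}\eta|\kappa_t|^k\lesssim1/d.\tag{11}$$

### C.3 Weak Recovery of the Global Task

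By (11), the terms $O(\rho|\kappa|^k)$ in (3) accumulate to $O(\rho/d)$. Subtract them from the $p$-component of $\tilde m_t$, and call the result $\tilde p_t$. Then $\tilde p_0=p_0$ and $|\tilde p_t-p_t/\Pi_t|=o(d^{-1/2})$. As long as $|\tilde p_t|\ge|p_0|$, we obtain
$$\tilde p_{t+1}=\tilde p_t+\eta\rho^r\big(\nabla H(\tilde p_t)+o(|\tilde p_t|^{K-1})\big).$$

Let $\hat H(p)=H(p/|p|)$. By Sard's theorem and compactness, there is an interval $[c_1,c_2]\subset(0,\min_{\mathcal O}\hat H)$ with $c_1<c_2$ that contains no critical value of $H$ on the unit sphere. Writing $\nabla^S$ for the spherical gradient, one step changes $\hat H(\tilde p_t)$ by
$$\eta\rho^r|\tilde p_t|^{K-2}\Big(\big|\nabla^SH(\tilde p_t/|\tilde p_t|)\big|^2+o(1)\Big).$$
This change is always $o(1)$, and it is positive when $\hat H\in[c_1,c_2]$. Hence $\hat H(\tilde p_t)\ge c_1$ throughout. Euler's identity now gives
$$|\tilde p_{t+1}|\ge|\tilde p_t|+c_0\eta|\tilde p_t|^{K-1},$$
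which also maintains $|\tilde p_t|\ge|p_0|$ by induction.

Lemma A.2 with $q=K$ gives $\eta t_0=O(|p_0|^{2-K})=O(T_*)$. Thus $t_0=t_1\le n$. At this time, (11) implies $|p|=(1+o(1))\ell$, and $H(p)\gtrsim\ell^K$. Consequently,
$$F(\bar m_{t_1})\ge c_0\rho^r\ell^K-O(\rho^{r+1}\ell^{K+1})-O(d^{-k/2})\ge1/L .$$

By Lemma A.4, $F(\bar m_n)\ge1/L$ and $|\bar\kappa_n|\le Ld^{-1/2}$. Hence $G(\bar u_n)\bar\xi_n^k\ge1/L$. Since $|G(u)|\le L|u|$, both $|\bar\xi_n|$ and $|\bar u_n|$ are at least $1/L$. The Gram matrix of the means is fixed, so $\max_c|v_c^\top w^n|\gtrsim|\bar u_n|$. This proves Theorem 4.2. ∎

*Proof of Proposition 4.3.* Now $B_\kappa=0$, and the term $O(\rho|\kappa|^k)$ is absent from (3). Drop the condition on $X_0$, so that a neuron is good with constant probability. The variance up to $t_0$ is at most $Ld^{-1-\varepsilon}$. Hence $\Pi_t=1-o(1)$, $|N_t|=o(d^{-1/2})$ and $|\kappa_t|\lesssim d^{-1/2}$. These are all the inputs that Section C.3 requires, and Lemma A.4 does not use $\beta_c\ne0$. ∎
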